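\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myrem}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Necessary and Sufficient Maximum Principle with Two Value Functions
for Progressive Control of Nondegenerate Fully Coupled Forward-Backward Systems
with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We solve the recursive optimal control problem for
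a fully coupled forward-backward system with jumps, in the weak formulation and
with progressive controls. The backward equation is scalar, the coefficients are
deterministic, bounded and Lipschitz, the terminal cost is smooth, the diffusion
is uniformly nondegenerate, the jump measure is finite, and the control domain is
compact. We assume no convexity and no comparison condition. Only the dependence
of the diffusion on $Z$ and of the jump size on $\tilde Z$ has to be small.
Bellman's principle can fail for this problem, even under arbitrarily weak
coupling. We show that the least cost and the \emph{greatest} cost together form
the classical solution of a coupled pair of nonlocal HJB equations. This gives
the existence of an optimal control and a necessary and sufficient maximum
principle, which also covers the jump times. If the jump measure has no atoms and
the jump size does not depend on $\tilde Z$, an optimal control is a feedback of
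the state and one bit of memory. An example shows that the bit cannot be removed.

\section{Introduction}

For controlled diffusions with a nonconvex control domain, the general maximum
principle is due to Peng \cite{Peng}. Hu \cite{Hu} proved it for recursive costs,
and Hu, Ji and Xue \cite{HJX} for fully coupled {\it forward-backward stochastic
differential equations} (FBSDEs). Controlled jumps were considered by Tang and Li
\cite{TL}. Song, Tang and Wu \cite{STW} treated progressive controls by a spike
variation that avoids the jump times. A condition at the jump times appears in
Chen, Du, Huang and Wu \cite{CDHW} for a mean-field forward-backward model. For
forward systems, Ma, Meng and Tang \cite{MMT} recently found a nonlocal necessary
condition for predictable controls, and \cite{DPP} develops dynamic programming
for progressive ones.

Wang, Si and Shi \cite{WSS} posed the progressive control problem for fully
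coupled {\it FBSDEs with Poisson jumps} (FBSDEPs). Under weak coupling they stated
a necessary condition between jumps, and they asked how the optimal control can be
characterized at the jumps. In their model the forward coefficients depend on the
jump integrand $\tilde Z$ of the backward equation. This dependence is excluded
from the comparison theorem of Li and Wei \cite[Theorem 3.3]{LW}, and it changes
the nature of the problem. The quantity $Y_{t-}+\tilde Z_t(e)$ is the cost that
would remain after a jump with mark $e$. Thus the present volatility depends on
what the controller is committed to do after a jump, and it can pay to commit to
doing badly. The problem is then time inconsistent although $Y$ is scalar. For
Brownian systems, time inconsistency is familiar when $Y$ is vector valued; see
Karnam, Ma and Zhang \cite{KMZ} and Wang, Yong and Zhou \cite{WYZ}. For FBSDEPs,
Yang and Moon \cite{YM} gave sufficient conditions through a state-constrained
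reformulation.

We determine the value and all optimal controls of this problem, in any state
dimension, under the hypotheses {\bf (H1)}--{\bf (H2)} below. These require
bounded Lipschitz coefficients, a nondegenerate diffusion, a finite jump measure,
a compact control domain, and the smallness of two Lipschitz constants. The
dependence of the drift, the diffusion and the generator on $Y$ and $\tilde Z$ may
be large. The results are as follows.
\begin{itemize}
\item In the weak formulation the attainable costs form a closed interval
$[V^-,V^+]$. Its endpoints are the classical solution of a coupled system of two
{\it Hamilton--Jacobi--Bellman} (HJB) equations in the variables $(t,x)$.
\item A control is optimal if and only if, until the first jump, it minimizes a
Hamiltonian jointly over the current action, the action at a jump, and the cost
promised after the jump. A promise of $V^-$ restarts the minimum condition, a
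promise of $V^+$ starts a maximum condition, and an intermediate promise leaves
the control free for a while (Theorem \ref{main}). For an atomless jump measure
and differentiable coefficients this gives a condition at each single mark
(Corollary \ref{marks}).
\item If the jump measure is atomless and the jump size is independent of
$\tilde Z$, one bit of memory is enough for optimality (Theorem \ref{bit}).
Feedbacks without memory can be bounded away from the optimum, however weak the
coupling and however short the horizon (Proposition \ref{example}).
\end{itemize}
To our knowledge, neither a characterization of optimality nor an existence theorem
without convexity was available when the diffusion depends on $\tilde Z$.

Several ideas come from other work. Promised continuation values, self-generating
sets of values and the reduction to extreme promises are due to Abreu, Pearce and
Stacchetti \cite{APS} in repeated games; see Bernard \cite{Ber} for games with
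Poisson signals. Running $Y$ forward is the stochastic target method of Soner and
Touzi \cite{ST} and Bouchard \cite{Bou}. Lower and upper boundaries of a reachable
set are used for Brownian Stackelberg games in \cite{HHHP}. The algebraic equation
for $Z$ comes from the Four Step Scheme \cite{MPY}. What has to be overcome here is
that each boundary enters the \emph{second-order coefficient} of the equation for
the other, nonlocally, and that the state equation has no comparison theorem.

Section 2 formulates the problem and solves the HJB system. Section 3 contains the
maximum principle and its consequences, and Section 4 concludes. The longer proofs
are in the Appendix.

{\it Notations.}\quad Put $Q=[0,T]\times\R^n$, with the distance
$|t-t'|^{1/2}+|x-x'|$. For a function $h$ on $Q$, $|h|_0$ is the supremum norm,
$[h]_\alpha$ is the H\"older seminorm, and $|h|_\alpha=|h|_0+[h]_\alpha$. The space
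$C^{2+\alpha}$ has the norm
$|h|_{2+\alpha}=|h|_0+|Dh|_0+|D^2h|_\alpha+|\partial_th|_\alpha$, where $D$ is the
gradient in $x$. The constant $C$ may change from line to line.

\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

Let $\U$ be a nonempty compact metric space. Let $\nu$ be a finite measure on a
Polish space $\cE$, with $\lambda=\nu(\cE)>0$. Consider
\begin{equation}\label{state}
\left\{\begin{aligned}
dX_t&=b(t,X_t,Y_t,Z_t,k_t,u_t)\,dt+\sigma(t,X_t,Y_t,Z_t,k_t,u_t)\,dW_t\\
&\quad+\int_\cE f\big(t,X_{t-},Y_{t-},\tilde Z_t(e),v_t(e),e\big)\tilde N(de,dt),\\
-dY_t&=g(t,X_t,Y_t,Z_t,k_t,u_t)\,dt-Z_t\cdot dW_t-\int_\cE\tilde Z_t(e)\tilde N(de,dt),\\
X_0&=x_0,\qquad Y_T=\phi(X_T),\qquad k_t=\int_\cE\tilde Z_t(e)\nu(de).
\end{aligned}\right.
\end{equation}
Here $X,Z,W$ take values in $\R^n$, and $Y,\tilde Z$ are real.

An \emph{admissible system} consists of a filtered probability space satisfying the
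usual conditions, a Brownian motion $W$ and a Poisson measure $N$ with intensity
$\nu(de)dt$ relative to its filtration, predictable $\U$-valued controls $u_t$ and
$v_t(e)$, and a solution of \eqref{state}, where $\tilde N=N-\nu(de)dt$. We require
$X,Y$ to be adapted and c\`adl\`ag, $Y_0$ to be a constant, and $Z,\tilde Z$ to be
predictable and square integrable. Systems started at $(s,x)\in Q$ are defined in
the same way.

\medskip
\noindent{\bf Problem (P).} Minimize the cost $Y_0$ over all admissible systems.

\begin{myrem}
The pair $(u,v)$ describes a progressive control: $u_t$ acts between jumps, and
$v_t(e)$ acts at a jump with mark $e$. In the filtration of $(W,N)$, the
$\sigma$-field at a jump time is generated by the strict past and the mark. So every
progressive control of \cite{STW,WSS} has this form, and its compensated integral is
the one in \eqref{state}. The equation of \cite{WSS} involves its process
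$Z_{(t,e)}$ only through $\int_\cE Z_{(t,e)}\nu(de)$, which is our $Z_t$. We do not
assume that every control produces a unique solution. The strong formulation is
treated in Proposition \ref{strong}.
\end{myrem}

\noindent{\bf (H1)} There is $L\geqslant1$ with the following properties. The
functions $b,\sigma,g$ of $(t,x,y,z,k,u)$ and the function $f$ of
$(t,x,y,\tilde z,u,e)$ are Borel, continuous in $u$ and bounded by $L$. They are
Lipschitz in $x,y,z,k,\tilde z$ and $\frac12$-H\"older in $t$, with constant $L$.
Moreover $\sigma\sigma^\top\geqslant L^{-1}I$ and $\|\phi\|_{C_b^3}\leqslant L$.

\medskip
Let $\kappa$ be the larger of the Lipschitz constant of $\sigma$ in $z$ and that of
$f$ in $\tilde z$.

\subsection{Classical solutions of the coupled HJB system}

An \emph{action} is a triple $a=(u,v,\theta)$, where $u\in\U$ and the maps
$v:\cE\to\U$ and $\theta:\cE\to[0,1]$ are Borel. We call $\theta$ the
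\emph{promise}. With convergence in $\nu$-measure, the actions form a Polish space
$\A$.

Let $w=(w^-,w^+)$ be a pair of bounded functions with $\kappa|Dw^\pm|_0\leqslant\frac12$,
and put $w^\theta=(1-\theta)w^-+\theta w^+$. Given $a\in\A$ and $(t,x,y,p)$ with
$\kappa|p|\leqslant\frac12$, solve successively
\begin{gather}
K(e)=w^{\theta(e)}\big(t,x+f(t,x,y,K(e),v(e),e)\big)-y,\qquad
k=\int_\cE K(e)\nu(de),\label{algK}\\
z=\sigma(t,x,y,z,k,u)^\top p.\label{algz}
\end{gather}
The equations for $K(e)$ and $z$ are contractions with ratio at most $\frac12$.
With all coefficients evaluated at this solution, define
\begin{equation}\label{ham}
\cH[w](t,x,y,p,P;a)=\tfrac12\tr(\sigma\sigma^\top P)
+p\cdot\Big(b-\int_\cE f\,\nu(de)\Big)+g+k .
\end{equation}
For a pair $V=(V^-,V^+)$ and $i\in\{-,+\}$ write
$\cH^i(t,x;a)=\cH[V](t,x,V^i,DV^i,D^2V^i;a)$, where $V^i$ and its derivatives are
taken at $(t,x)$. Our HJB system is
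\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\partial_tV^-+\inf_{a\in\A}\cH^-(t,x;a)=0,\\
&\partial_tV^++\sup_{a\in\A}\cH^+(t,x;a)=0,\qquad V^-(T,\cdot)=V^+(T,\cdot)=\phi .
\end{aligned}\right.
\end{equation}
A solution is called \emph{regular} if $V^\pm\in C^{2+\alpha}$ for some
$\alpha\in(0,1)$ and $\kappa|DV^\pm|_0\leqslant\frac12$.

\begin{mypro}\label{pde}
Let {\bf (H1)} hold. There is $\kappa_0>0$, depending only on $n,T,\lambda,L$, such
that \eqref{HJB} has a regular solution whenever $\kappa\leqslant\kappa_0$. Every
regular solution satisfies $V^-\leqslant V^+$.
\end{mypro}

See Appendix A.1 for the proof. Our second hypothesis is:

\medskip
\noindent{\bf (H2)} $\kappa\leqslant\kappa_0$.

\medskip
If $\sigma$ does not depend on $z$ and $f$ does not depend on $\tilde z$, then
{\bf (H2)} holds for all $T$, $\lambda$ and $L$.

\section{General maximum principle}

Throughout this section {\bf (H1)}--{\bf (H2)} hold and $V$ is a regular solution of
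\eqref{HJB}. Put
\[
G^i(t,x;a)=\partial_tV^i(t,x)+\cH^i(t,x;a).
\]
Then $G^-\geqslant0\geqslant G^+$. The zeros of $G^-(t,x;\cdot)$ are the minimizers of
$\cH^-(t,x;\cdot)$, and those of $G^+(t,x;\cdot)$ are the maximizers of
$\cH^+(t,x;\cdot)$.

Every admissible system has an action process. If a jump with mark $e$ occurred at
time $t$, the state would move to
\[
X'_t(e)=X_{t-}+f\big(t,X_{t-},Y_{t-},\tilde Z_t(e),v_t(e),e\big),\qquad
Y'_t(e)=Y_{t-}+\tilde Z_t(e).
\]
Let $\theta_t(e)$ be the least $\theta\in[0,1]$ that minimizes
$|Y'_t(e)-V^\theta(t,X'_t(e))|$. It is predictable, and we set
$a_t=(u_t,v_t,\theta_t)$. For a stopping time $\tau\leqslant T$, let $\tau'$ be the
first jump time of $N$ in $(\tau,T]$, with $\tau'=T$ if there is none.

The first lemma takes the place of the comparison theorem.

\begin{mylem}\label{gap}
For every admissible system, almost surely,
\begin{equation}\label{between}
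V^-(t,X_t)\leqslant Y_t\leqslant V^+(t,X_t)\quad\text{for all }t,
\end{equation}
and $Y'_t(e)=V^{\theta_t(e)}(t,X'_t(e))$ for almost all $(t,e)$. For every stopping
time $\tau\leqslant T$ and $i\in\{-,+\}$ there is a process $\Gamma^i$, strictly
positive on $[\tau,\tau')$, such that
\begin{equation}\label{identity}
Y_\tau-V^i(\tau,X_\tau)
=\E\Big[\int_\tau^{\tau'}\Gamma^i_t\,G^i(t,X_t;a_t)\,dt\,\Big|\,\cF_\tau\Big].
\end{equation}
\end{mylem}

The next two lemmas show that every promise can be kept.

\begin{mylem}\label{select}
The infimum and the supremum in \eqref{HJB} are attained. For $i\in\{-,+\}$ there is
a jointly Borel feedback $a^i(t,x)=(u^i(t,x),v^i(t,x,\cdot),\theta^i(t,x,\cdot))$ with
$G^i(t,x;a^i(t,x))=0$ for almost every $(t,x)$. If $\nu$ is atomless and $f$ does not
depend on $\tilde z$, then $\theta^i$ can be chosen with values in $\{0,1\}$.
\end{mylem}

\begin{mylem}\label{keep}
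If $V^-(s,x)\leqslant y\leqslant V^+(s,x)$, there is an admissible system started at
$(s,x)$ with $Y_s=y$. If both inequalities are strict, it can be chosen to use any
prescribed pair $(u,v)$ up to a stopping time strictly greater than $s$. Its law can
be chosen universally measurable in $(s,x,y)$.
\end{mylem}

These lemmas are proved in Appendices A.2--A.4. We come to the main result.

\begin{mythm}[General maximum principle]\label{main}
Let {\bf (H1)}--{\bf (H2)} hold.
\begin{enumerate}
\item[(i)] The regular solution of \eqref{HJB} is unique. The costs of the admissible
systems started at $(s,x)$ form exactly the interval $[V^-(s,x),V^+(s,x)]$. In
particular, Problem (P) has an optimal system, and its value is $V^-(0,x_0)$.
\item[(ii)] An admissible system is optimal if and only if, almost surely,
\begin{equation}\label{MP}
\cH^-(t,X_t;u_t,v_t,\theta_t)=\min_{a\in\A}\cH^-(t,X_t;a)
\end{equation}
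for almost every $t$ before the first jump of $N$.
\item[(iii)] Consider any admissible system, a stopping time $\tau\leqslant T$ and
an event $B\in\cF_\tau$. Then $Y_\tau=V^-(\tau,X_\tau)$ a.s. on $B$ if and only if
\eqref{MP} holds for a.e. $t\in(\tau,\tau')$, a.s. on $B$. Likewise,
$Y_\tau=V^+(\tau,X_\tau)$ a.s. on $B$ if and only if
\begin{equation}\label{MPmax}
\cH^+(t,X_t;u_t,v_t,\theta_t)=\max_{a\in\A}\cH^+(t,X_t;a)
\end{equation}
for a.e. $t\in(\tau,\tau')$, a.s. on $B$. In either case $Y_t=V^i(t,X_t)$ on
$[\tau,\tau')$, a.s. on $B$, with the corresponding sign $i$.
\item[(iv)] On the event $\{V^-(\tau,X_\tau)<Y_\tau<V^+(\tau,X_\tau)\}$, the system can
be modified after $\tau$, on an extended space and without changing its cost, so that
it uses any prescribed pair $(u,v)$ for a positive length of time.
\end{enumerate}
\end{mythm}

\begin{proof}
By \eqref{between}, applied from the initial time $s$, all costs lie in the interval.
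By Lemma \ref{keep} each point of the interval is a cost. This describes $V^\pm$ in
terms of the control problem alone, so the regular solution is unique.

The integrand in \eqref{identity} has a constant sign, and $\Gamma^i>0$ on
$[\tau,\tau')$. Hence the left side vanishes on $B$ exactly when
$G^i(t,X_t;a_t)=0$ for a.e. $t\in(\tau,\tau')$ on $B$. In that case apply
\eqref{identity} at $\tau\vee q$ on $B\cap\{\tau\vee q<\tau'\}$, for rational $q$, and
use right continuity. This proves (iii), and (ii) is the case $\tau=0$.

For (iv), keep the system up to and including $\tau$. On the given event, continue it
with the system of Lemma \ref{keep} started from $(\tau,X_\tau,Y_\tau)$. Both
equations of \eqref{state}, read forward in time, and the terminal condition still
hold. The initial value $Y_0$ is unchanged.
\end{proof}

Condition \eqref{MP} stops at the first jump because the later behaviour matters only
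through the promise $\theta_t$. Parts (iii) and (iv), applied at the successive jump
times, describe that behaviour.

We next localize \eqref{MP} in the mark. Fix $(t,x)$ and $u$. For $k\in\R$, solve
\eqref{algz} with $y=V^-(t,x)$ and $p=DV^-(t,x)$, and put
\[
\Phi(k)=\tfrac12\tr(\sigma\sigma^\top D^2V^-)+p\cdot b+g+k ,
\qquad\text{so that}\qquad
\cH^-=\Phi(k)-p\cdot\int_\cE f\,\nu(de).
\]

\begin{mycor}[Condition at the jump times]\label{marks}
Assume also that $\nu$ is atomless and that $b,\sigma,g$ are continuously
differentiable in $(z,k)$. Let $(u,v,\theta)$ minimize $\cH^-(t,x;\cdot)$, let $k$ be
given by \eqref{algK}, and put $\mu=\Phi'(k)$. Then, for $\nu$-a.e. $e$, the pair
$(v(e),\theta(e))$ minimizes $\mu K(e)-p\cdot f$ over $\U\times[0,1]$.

If $f$ does not depend on $\tilde z$, write $f_{v'}=f(t,x,y,v',e)$. Then $v(e)$
minimizes
\begin{equation}\label{jumpcond}
v'\longmapsto\min\big\{\mu V^-(t,x+f_{v'}),\ \mu V^+(t,x+f_{v'})\big\}-p\cdot f_{v'} ,
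\end{equation}
and the cost after the jump is the least possible if $\mu>0$ and the greatest possible
if $\mu<0$.
\end{mycor}

\begin{proof}
By the implicit function theorem $\Phi$ is $C^1$. Suppose the first claim fails. By
separability, a single pair $(v',\theta')$ then lowers $\mu K(e)-p\cdot f$ by at least
some $\eta>0$ on a set of positive measure. Switch to this pair on a subset of measure
$s$. This changes $k$ by $O(s)$, so it changes $\cH^-$ by at most $-\eta s+o(s)$. For
small $s$ this contradicts minimality. If $f$ does not depend on $\tilde z$, then
$K(e)$ is affine in $\theta(e)$, and the rest follows.
\end{proof}

By the compensation formula, this condition holds almost surely at the realized mark
of each jump that ends a period on which \eqref{MP} holds. The same proof gives the
corresponding maximum condition for \eqref{MPmax}.

\begin{mythm}[One bit of memory]\label{bit}
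Let {\bf (H1)}--{\bf (H2)} hold, let $\nu$ be atomless, and let $f$ be independent of
$\tilde z$. There is an optimal system with a process $I_t\in\{-,+\}$, $I_0=-$, such that
\[
u_t=u^{I_{t-}}(t,X_{t-}),\qquad v_t(e)=v^{I_{t-}}(t,X_{t-},e),\qquad
Y_t=V^{I_t}(t,X_t).
\]
The process $I$ is constant between jumps. At a jump with mark $e$ it becomes $-$ or
$+$ according as $\theta^{I_{t-}}(t,X_{t-},e)$ equals $0$ or $1$.
\end{mythm}

\begin{proof}
Use the $\{0,1\}$-valued promises of Lemma \ref{select} in the construction of
Appendix A.4, starting from $y=V^-(0,x_0)$. Every jump lands on the graph of $V^-$ or
of $V^+$. Continue with the boundary piece that carries the promised sign.
\end{proof}

To compare with the strong formulation, consider the following property.

\medskip
\noindent{\bf (H3)} In the filtration of $(W,N)$, equation \eqref{state} has a unique
solution for every control. There is a constant $C$, independent of the control, such
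that $|Y_0-Y_0^r|^2\leqslant C\,\E\int_0^T|r_t|^2dt$ whenever $r$ is bounded and
predictable and $Y^r$ belongs to a solution with the same control and generator $g+r$.

\medskip
The usual $L^2$ contraction argument gives {\bf (H3)} when the Lipschitz constants in
$y,z,k,\tilde z$ are small, as they are in \cite{WSS}.

\begin{mypro}\label{strong}
Under {\bf (H1)}--{\bf (H3)}, the infimum and the supremum of $Y_0$ over the controls
in the filtration of $(W,N)$ are $V^-(0,x_0)$ and $V^+(0,x_0)$.
\end{mypro}

The proof is in Appendix A.5. We finish with an example in which the second value
function and the memory are both needed. Let $n=1$, $\U=\{0,1\}$,
$0<\varepsilon<\frac12$, $\phi\in C_b^3$, and
\begin{equation}\label{ex}
b=0,\qquad f=0,\qquad g=u,\qquad \tfrac12\sigma^2=1-\varepsilon\tanh k .
\end{equation}
Here $\kappa=0$, so {\bf (H1)}--{\bf (H2)} hold for every $T$ and $\nu$. The only
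direct effect of the control is to add to the running cost. Let $V^0$ be the bounded
solution of $\partial_tV^0+V^0_{xx}=0$, $V^0(T,\cdot)=\phi$. The control $u\equiv0$ has
the solution $X=x_0+\sqrt2\,W$, $Y_t=V^0(t,X_t)$, $\tilde Z=0$.

\begin{mypro}\label{example}
In example \eqref{ex}, this system is optimal if and only if
$\varepsilon\sup\phi''\leqslant1$. If $\varepsilon\sup\phi''>1$, then:
\begin{enumerate}
\item[(i)] every admissible system with a Borel feedback $u_t=\pi(t,X_t)$ satisfies
$Y_0\geqslant V^0(0,x_0)>V^-(0,x_0)$;
\item[(ii)] if $\nu$ is a single atom, then in every optimal system, with positive
probability, the first jump lands strictly between the graphs of $V^-$ and $V^+$.
\end{enumerate}
\end{mypro}

The proof is in Appendix A.6. By (i), the bit in Theorem \ref{bit} cannot be removed.
By (ii), the assumption that $\nu$ is atomless cannot be removed either.

\begin{myrem}
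Take $\phi(x)=(\varepsilon/m)\cos mx$ with $m>\varepsilon^{-2}$. All Lipschitz
constants in the state variables are then at most $\varepsilon$, and {\bf (H3)} holds
for small $\varepsilon$. The inequality of \cite[Theorem 3.1]{WSS} reduces here to
$u\equiv0$. By Propositions \ref{strong} and \ref{example}, this control is not optimal,
even in the strong formulation. We do not claim that the boundedness hypothesis of
\cite{WSS} on the adjoint process holds here, or that the strong infimum is attained.
The last step in \cite{WSS} uses the positivity of a weight $\gamma$. Formally, $\gamma$
is multiplied at a jump by our $\mu$, which in this example is
$1-\varepsilon V^-_{xx}/\cosh^2k$. Small Lipschitz constants do not control its sign.
\end{myrem}

\begin{myrem}
If $f$ is independent of $\tilde z$ and $\Phi$ is nondecreasing for every $(t,x,u)$,
then the promise $\theta=0$ is optimal and the first equation of \eqref{HJB} no longer
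involves $V^+$. If no coefficient depends on the backward variables, it is the HJB
equation of progressive control, with an infimum inside the jump integral as in
\cite{DPP}.
\end{myrem}

\section{Concluding remarks}

When the forward equation depends on $\tilde Z$, the least cost can depend on the
greatest cost, because the latter limits what can be promised after a jump. Under
{\bf (H1)}--{\bf (H2)} these two functions determine the value and all optimal controls,
between jumps and at jumps. This answers the closing question of \cite{WSS} for the
class of systems considered here.

Our conditions are expressed through $V^\pm$ and not through adjoint equations, and they
rely on nondegeneracy. Degenerate diffusions, which \cite{WSS} allows, are not covered.
Neither are infinite jump measures: the proof of Lemma \ref{gap} removes all jumps by an
absolutely continuous change of measure, which is then impossible.

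\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Proof of Proposition \ref{pde}}

We use two classical facts about the local Bellman equation
\begin{equation}\label{bell}
\partial_tV+\inf_a\big\{\tr(A_aD^2V)+B_a\cdot DV+h_a\big\}-cV=0\ \text{ on }Q,
\qquad V(T,\cdot)=\phi .
\end{equation}
Here $c\geqslant0$ is a constant, $\phi\in C_b^3$, and the symmetric matrices
$A_a(t,x)$ have their eigenvalues in $[\delta,\delta^{-1}]$. A change of sign gives the
same facts with a supremum.

\smallskip
\noindent{\bf (F1)} (Krylov--Safonov \cite{KS}.) If $c$, $|B_a|_0$, $|h_a|_0$ and
$\|\phi\|_{C_b^3}$ are at most $M$, then a bounded classical solution satisfies
$|V|_\beta\leqslant R_0$, where $\beta\in(0,1)$ and $R_0$ depend only on $n,T,\delta,M$.

\smallskip
\noindent{\bf (F2)} (Evans--Krylov and Schauder theory; see \cite{Kr87},
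\cite[Chapter XIV]{Lie}, \cite{Wang}.) There is $\alpha_0(n,\delta)\in(0,1)$ such that the
following holds for $0<\alpha\leqslant\alpha_0$. If
$\sup_a(|A_a|_\alpha+|B_a|_\alpha+|h_a|_\alpha)<\infty$, then \eqref{bell} has a unique
solution in $C^{2+\alpha}$. When $B_a=0$ and $c=0$,
\[
|V|_{2+\alpha}\leqslant C\big(\|\phi\|_{C_b^3}+\sup_a|h_a|_\alpha\big),
\]
where $C$ depends only on $n,T,\delta,\alpha$ and $\sup_a|A_a|_\alpha$.

\smallskip
{\it Step 1: the fixed point map.} Put $\ell(t)=L(1+T-t)$. Take $\beta,R_0$ from (F1)
with $\delta=(2L^2)^{-1}$ and $M=(1+\lambda)\ell(0)$, and let
$\alpha=\min\{\beta^2,\alpha_0\}$. For $R\geqslant1$, to be fixed below, let $\mathcal K$
be the set of pairs $w$ with
\[
|w^\pm(t,x)|\leqslant\ell(t),\qquad|w^\pm|_\beta\leqslant R_0,\qquad
|w^\pm|_{2+\alpha}\leqslant R .
\]
This set is nonempty, convex, and compact for locally uniform convergence. Assume
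$\kappa R\leqslant\frac12$. In Steps 2 and 3, $C$ depends only on $n,T,\lambda,L$, and
\emph{not on $R$}.

Given $w\in\mathcal K$, $i\in\{-,+\}$ and $a\in\A$, solve \eqref{algK}--\eqref{algz} with
$y=w^i(t,x)$ and $p=Dw^i(t,x)$. Define the following functions of $(t,x)$:
\[
A_a=\tfrac12\sigma\sigma^\top,\qquad B_a=b-\int_\cE f\,\nu(de),\qquad
h_a=g+k+\lambda w^i=g+\int_\cE w^{\theta(e)}(t,x+f)\,\nu(de).
\]
Let $V^i$ solve \eqref{bell} with $c=\lambda$, using the infimum for $i=-$ and the
supremum for $i=+$. A fixed point of $w\mapsto V$ is a regular solution of \eqref{HJB}.

{\it Step 2: the coefficients.} Let $\Delta$ denote the difference of the values at two
points of $Q$ at distance $r\leqslant1$. In \eqref{algK}, first vary $(t,x,y)$ with $K$
fixed and use the bound $R_0$. Then vary $K$ and use the bound $R$. Since
$|\Delta y|\leqslant R_0r^\beta$, we get
\[
|\Delta K(e)|\leqslant R_0(Cr^\beta)^\beta+R\kappa|\Delta K(e)|+R_0r^\beta .
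\]
Hence $|\Delta K(e)|+|\Delta k|+|\Delta f|\leqslant Cr^\alpha$. Next, by \eqref{algz},
\[
|\Delta\sigma|\leqslant Cr^\alpha+\kappa|\Delta z|,\qquad
|\Delta z|\leqslant L|\Delta p|+|Dw^i|_0|\Delta\sigma| .
\]
We have $\kappa|Dw^i|_0\leqslant\frac12$ and
$\kappa[Dw^i]_\alpha\leqslant C\kappa R\leqslant C$. Therefore
$|\Delta\sigma|\leqslant Cr^\alpha$ and $|\Delta z|\leqslant C|Dw^i|_\alpha r^\alpha$. Thus,
uniformly in $a$,
\begin{equation}\label{coef}
|A_a|_\alpha\leqslant C,\qquad|B_a|_\alpha+|h_a|_\alpha\leqslant C(1+|Dw^i|_\alpha).
\end{equation}
By (F2), $V^i$ is well defined.

{\it Step 3: invariance of $\mathcal K$.} Since $|h_a|\leqslant L+\lambda\ell(t)$, the
functions $\pm\ell$ are barriers, and $|V^i|\leqslant\ell$. By (F1),
$|V^i|_\beta\leqslant R_0$. Now regard $B_a\cdot DV^i+h_a-\lambda V^i$ as the free term in
(F2). By \eqref{coef},
\[
|V^i|_{2+\alpha}\leqslant C\big(|DV^i|_\alpha+(1+|Dw^i|_\alpha)(1+|DV^i|_0)\big).
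\]
Interpolation of H\"older norms gives
\[
|Dh|_0\leqslant C|h|_\beta^{1-s_0}|h|_{2+\alpha}^{s_0},\qquad
|Dh|_\alpha\leqslant C|h|_\beta^{1-s_1}|h|_{2+\alpha}^{s_1},
\]
where $s_0=\frac{1-\beta}{2+\alpha-\beta}$ and $s_1=\frac{1+\alpha-\beta}{2+\alpha-\beta}$.
Because $\beta>0$, we have $s_0+s_1<1$. The number $S=\max\{1,|V^i|_{2+\alpha}\}$ satisfies
\[
S\leqslant C(S^{s_1}+R^{s_1}S^{s_0}).
\]
If $S>R$, this gives $S\leqslant(2C)^{1/(1-s_0-s_1)}$. Fix $R\geqslant1$ larger than this
number, and put $\kappa_0=1/(2R)$. Then $S\leqslant R$, so $V\in\mathcal K$.

{\it Step 4: continuity.} If $w_j\to w$ in $\mathcal K$, then $Dw_j\to Dw$ locally
uniformly. Since $f$ is bounded and \eqref{algK}--\eqref{algz} are uniform contractions,
the coefficients $A_a,B_a,h_a$ converge locally uniformly, and uniformly in $a$. By the
$C^{2+\alpha}$ bound, every limit point of the images of $w_j$ solves the equations
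associated with $w$. By uniqueness in (F2), the map is continuous. The
Schauder--Tychonoff theorem gives a fixed point.

{\it Step 5: order.} Let $V$ be any regular solution. Fix $a\in\A$ and put
$\psi=V^+-V^-$. From $G^+\leqslant0\leqslant G^-$ we get
$\partial_t\psi+\cH^+(t,x;a)-\cH^-(t,x;a)\leqslant0$. The function $\cH[V]$ is uniformly
Lipschitz in $(y,p)$ when $p,P$ are bounded and $\kappa|p|\leqslant\frac12$, and it is
affine in $P$. Hence
\[
\partial_t\psi+\tr(AD^2\psi)\leqslant C(|\psi|+|D\psi|),\qquad\psi(T,\cdot)=0,
\]
with $A$ bounded and positive definite. The maximum principle for bounded solutions
gives $\psi\geqslant0$. \qed

\subsection*{A.2\quad Proof of Lemma \ref{gap}}

Since $g$ and $\phi$ are bounded, $Y$ is bounded. Define the bounded nonincreasing
function
\[
\rho(t)=\Big\|\sup_{s\in[t,T]}\operatorname{dist}
\big(Y_s,[V^-(s,X_s),V^+(s,X_s)]\big)\Big\|_{L^\infty(\Omega)} .
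\]
Almost surely no jump occurs at one of its countably many discontinuities. So the
predictable set on which
\begin{equation}\label{near}
\big|Y'_t(e)-V^{\theta_t(e)}(t,X'_t(e))\big|\leqslant\rho(t)
\end{equation}
fails contains no point of $N$. By the compensation formula, \eqref{near} holds for
almost all $(t,\omega,e)$.

Fix $i$. Let $b_t,\sigma_t,g_t,f_t(e)$ be the coefficients along the system, and put
\[
\xi_t=Y_t-V^i(t,X_t),\qquad\zeta_t=Z_t-\sigma_t^\top DV^i(t,X_t).
\]
Let $(\hat K_t,\hat k_t,\hat z_t)$ solve \eqref{algK}--\eqref{algz} at $(t,X_t)$, with
$w=V$, $y=V^i(t,X_t)$, $p=DV^i(t,X_t)$ and the action $a_t$. Subtracting \eqref{algK}
from \eqref{near} gives, almost everywhere,
\[
|\tilde Z_t(e)-\hat K_t(e)|\leqslant\rho(t)+C|\xi_t|+\tfrac12|\tilde Z_t(e)-\hat K_t(e)| .
\]
Similarly, \eqref{algz} gives
\[
|Z_t-\hat z_t|\leqslant|\zeta_t|+C\big(|\xi_t|+|k_t-\hat k_t|\big)+\tfrac12|Z_t-\hat z_t| .
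\]
Consequently
\begin{equation}\label{close}
|\tilde Z_t(e)-\hat K_t(e)|+|k_t-\hat k_t|+|Z_t-\hat z_t|
\leqslant C\big(|\xi_t|+|\zeta_t|+\rho(t)\big).
\end{equation}
Between the jumps of $N$, It\^o's formula reads
\[
d\xi_t=-\Big[\partial_tV^i+\tfrac12\tr(\sigma_t\sigma_t^\top D^2V^i)
+DV^i\cdot\Big(b_t-\int_\cE f_t(e)\nu(de)\Big)+g_t+k_t\Big]dt+\zeta_t\cdot dW_t .
\]
The derivatives of $V^i$ are bounded. So, by \eqref{close}, the bracket differs from
$G^i(t,X_t;a_t)$ by at most $C(|\xi_t|+|\zeta_t|+\rho(t))$. It therefore equals, almost
everywhere,
\[
G^i(t,X_t;a_t)+c_t\xi_t+c'_t\cdot\zeta_t+c''_t\rho(t)
\]
for some bounded predictable processes $c,c',c''$.

For $t\geqslant\tau$ put
\[
\Gamma^i_t=\mathbf 1_{\{N(\cE\times(\tau,t])=0\}}
\exp\Big(\int_\tau^t\big(\lambda+c_s-\tfrac12|c'_s|^2\big)ds+\int_\tau^tc'_s\cdot dW_s\Big).
\]
Before the first jump after $\tau$, the product $\Gamma^i\xi$ has the drift
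$\Gamma^i(\lambda\xi-G^i-c''\rho)$. At that jump it falls to zero, whatever the jump of
$\xi$, and the compensator of this fall is $-\lambda\Gamma^i\xi\,dt$. Hence
\[
\Gamma^i_t\xi_t+\int_\tau^t\Gamma^i_s\big(G^i(s,X_s;a_s)+c''_s\rho(s)\big)ds
\]
is a local martingale. It is a martingale, because $\xi$ and $G^i$ are bounded and
$\sup_t\Gamma^i_t$ is integrable. Since $\xi_T=0$,
\begin{equation}\label{pre}
\xi_\tau=\E\Big[\int_\tau^{\tau'}\Gamma^i_t\big(G^i(t,X_t;a_t)+c''_t\rho(t)\big)dt
\,\Big|\,\cF_\tau\Big].
\end{equation}
Take a deterministic $\tau=t$. We have $\E[\Gamma^i_s|\cF_t]\leqslant C$ and
$G^-\geqslant0\geqslant G^+$, so
\[
V^-(t,X_t)-C\int_t^T\rho(s)ds\leqslant Y_t\leqslant V^+(t,X_t)+C\int_t^T\rho(s)ds .
\]
By right continuity this holds for all $t$ at once. Thus
$\rho(t)\leqslant C\int_t^T\rho(s)ds$, and Gronwall's inequality gives $\rho=0$. The three
assertions now follow from the definition of $\rho$, from \eqref{near} and from
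\eqref{pre}. \qed

\subsection*{A.3\quad Proof of Lemma \ref{select}}

Fix $i$ and $(t,x)$. For each $e$, equation \eqref{algK} defines a map
\[
\U\times[0,1]\ni(v(e),\theta(e))\longmapsto(K(e),f)\in\R^{1+n}.
\]
This map is continuous, uniformly bounded, and Borel in $e$. Its range $S(e)$ is
compact. By Filippov's lemma, every measurable selection of $S$ comes from a measurable
pair $(v,\theta)$.

The set of $\nu$-integrals of these selections is compact. For the atomless part of $\nu$
this is Aumann's theorem \cite{Aum} on bounded measurable maps with compact values in a
Euclidean space. The atoms contribute an absolutely convergent series of compact sets,
which is compact. Now $\cH^i(t,x;a)$ is a continuous function of $u$ and of
$(k,\int_\cE f\,\nu(de))$. So its extrema are attained.

By dominated convergence $G^i$ is continuous on $Q\times\A$. Its zero set is closed and
has nonempty sections. The Jankov--von Neumann theorem gives a universally measurable
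selector, which we make Borel by changing it on a Lebesgue null set. A Borel map into
$\A$ has a representative that is jointly Borel in $(t,x,e)$.

Finally, let $\nu$ be atomless and let $f$ be independent of $\tilde z$. Then $\theta$
enters $\cH^i$ only through $\int_\cE\theta(e)\psi(e)\nu(de)$, where
$\psi(e)=(V^+-V^-)(t,x+f)\geqslant0$. Choose a Borel injection $\iota:\cE\to(0,1)$. The
function $r\mapsto\int_{\{\iota<r\}}\psi\,d\nu$ is continuous and nondecreasing on $[0,1]$,
and runs from $0$ to $\int_\cE\psi\,d\nu$. Let $r(t,x)$ be the least $r$ at which it equals
$\int_\cE\theta^i\psi\,d\nu$. This is a Borel function. Replacing $\theta^i$ by
$\mathbf 1_{\{\iota(e)<r(t,x)\}}$ leaves $\cH^i$ unchanged. \qed

\subsection*{A.4\quad Proof of Lemma \ref{keep}}

We use two results of Krylov \cite[Chapter 2]{Kr80}. An SDE with bounded Borel
coefficients and uniformly nondegenerate diffusion has a weak solution. Moreover, for
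such a solution, $(t,X_t)$ spends zero time in any Lebesgue null subset of $Q$.

We first build continuous pieces on $[s,T]$ that solve
\begin{equation}\label{nojump}
dX_t=\Big(b-\int_\cE f\,\nu(de)\Big)dt+\sigma\,dW_t,\qquad
dY_t=-(g+k_t)\,dt+Z_t\cdot dW_t .
\end{equation}
In each piece $\tilde Z_t$ is the solution $K$ of \eqref{algK} at $(t,X_t,Y_t)$, for $w=V$
and the action in use.

{\it Boundary piece.} Let $y=V^i(s,x)$. Use the feedback $a^i$ of Lemma \ref{select}. Set
$Y_t=V^i(t,X_t)$, and let $Z_t$ solve \eqref{algz} with $p=DV^i(t,X_t)$. The first
equation of \eqref{nojump} becomes a closed SDE of Krylov's type, so it has a weak
solution. Along it, $G^i(t,X_t;a^i(t,X_t))=0$ for almost every $t$. By It\^o's formula
this is the second equation of \eqref{nojump}.

{\it Interior piece.} Let $V^-(s,x)<y<V^+(s,x)$. Use the prescribed pair $(u,v)$, the
promise $\theta=0$, and $Z=0$. Then \eqref{nojump} is a Lipschitz SDE for $(X,Y)$. Solve it
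until $Y_t$ first equals $V^-(t,X_t)$ or $V^+(t,X_t)$. This time is greater than $s$. It is
at most $T$, since $V^-(T,\cdot)=V^+(T,\cdot)$. Then continue with the boundary piece.

The pairs consisting of a starting point and a solution law of a martingale problem
with bounded Borel coefficients form a Borel set. So the laws of the pieces can be
chosen universally measurable in the starting point, and pieces can be concatenated.

{\it Jumps.} Take an independent Poisson measure $N$, and run a piece until the first
point $(t,e)$ of $N$. There add $(f,\tilde Z_t(e))$ to $(X_{t-},Y_{t-})$. By \eqref{algK},
the new state satisfies
\[
Y_t=V^{\theta(e)}(t,X_t)\in[V^-(t,X_t),V^+(t,X_t)].
\]
Start a new piece there, conditionally independent of the past and of $N$, and repeat.
There are finitely many jumps. In the filtration generated by the resulting processes,
$W$ is a Brownian motion and $N$ is a Poisson measure. The jumps together with
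\eqref{nojump} give both equations of \eqref{state}, with bounded $Z$ and $\tilde Z$. Since
$Y$ stays between $V^-$ and $V^+$, we have $Y_T=\phi(X_T)$. \qed

\subsection*{A.5\quad Proof of Proposition \ref{strong}}

By \eqref{between}, it suffices to approximate $V^\pm(0,x_0)$. Fix a dense sequence in
$\A$ and an integer $j$. Repeat the construction of A.4 from $y=V^\pm(0,x_0)$, with the
following change in the boundary pieces. At the start of such a piece, and at each
multiple of $T/j$, choose the first action of the sequence for which $|G^i|\leqslant1/j$
at the current point. Keep this action until the next such time.

For a fixed action the coefficients are uniformly Lipschitz in $x$, because $V^\pm$ and
$DV^\pm$ are. All pieces are therefore strong solutions, and the construction takes place
in the filtration of $(W,N)$. It solves \eqref{state} with the generator $g+r$, where
$r=-G^i$ on boundary pieces and $r=0$ on interior pieces. Its initial value is
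$V^\pm(0,x_0)$.

By \eqref{coef}, $G^i(\cdot;a)$ is bounded and H\"older continuous, uniformly in $a$. Since
the last update, a time of at most $T/j$ has passed and no jump has occurred. The
continuous part of $X$ has bounded coefficients, so its oscillation over such intervals
tends to zero in probability. Hence $\E\int_0^T|r_t|^2dt\to0$ as $j\to\infty$, and
{\bf (H3)} completes the proof. \qed

\subsection*{A.6\quad Proof of Proposition \ref{example}}

The controls $u\equiv0$ and $u\equiv1$, both with $\tilde Z=0$, show that
$V^-\leqslant V^0$ and $V^+\geqslant V^0+T-t$. The first equation of \eqref{HJB} is
\begin{equation}\label{exHJB}
\partial_tV^-+V^-_{xx}
+\min_{0\leqslant k\leqslant\lambda(V^+-V^-)}\big\{k-\varepsilon V^-_{xx}\tanh k\big\}=0,
\end{equation}
and the range of $k$ contains $[0,\lambda(T-t)]$.

{\it The threshold.} Suppose that $\varepsilon\phi''\leqslant1$, so that
$\varepsilon V^0_{xx}\leqslant1$. In any admissible system, $\xi_t=Y_t-V^0(t,X_t)$ has the jump
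integrand $\tilde Z$ and the drift $-(u_t+c_tk_t)$, where
\[
c_t=-\varepsilon V^0_{xx}(t,X_t)\frac{\tanh k_t}{k_t}\geqslant-1
\]
and the quotient is read as $1$ at $k_t=0$. The process $c$ is bounded. The solution of
$d\Gamma_t=\Gamma_{t-}c_t\tilde N(\cE,dt)$, $\Gamma_0=1$, is nonnegative, and It\^o's formula
gives $\xi_0=\E\int_0^T\Gamma_tu_t\,dt\geqslant0$. So $u\equiv0$ is optimal.

Conversely, suppose it is optimal. By Theorem \ref{main}(iii), $V^0(t,X_t)=V^-(t,X_t)$
before the first jump. Here $X=x_0+\sqrt2\,W$ is independent of $N$, so $V^0=V^-$
everywhere by continuity. The minimum in \eqref{exHJB} is then zero. Letting
$k\downarrow0$ gives $\varepsilon V^0_{xx}\leqslant1$ for $t<T$, and hence
$\varepsilon\phi''\leqslant1$.

{\it Proof of (i).} The strict inequality has just been proved. Let $w$ be the bounded
solution of $\partial_tw+w_{xx}+\pi=0$, $w(T,\cdot)=\phi$. Then $w\geqslant V^0$, $w_x$ is
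bounded, and the norms of $w_{xx}$ in $L^4([0,T]\times[m,m+1])$ are bounded uniformly in
$m$. Consider a system with $u_t=\pi(t,X_t)$. Krylov's estimate \cite[Chapter 2]{Kr80} in
one dimension is
\[
\E\Big[\int_\tau^T|h(s,X_s)|ds\,\Big|\,\cF_\tau\Big]\leqslant C\|h\|_{L^2(Q)}
\]
for stopping times $\tau$. Apply it to $h=w_{xx}^2\mathbf 1_{[m,m+1]}$ from the first time
after $t$ at which $X$ is in $[m,m+1]$. Summing over $m$, with the Gaussian bound on the
hitting probabilities, gives $\E[\int_t^Tw_{xx}^2(s,X_s)ds|\cF_t]\leqslant C$. By the
It\^o--Krylov formula, $\xi_t=Y_t-w(t,X_t)$ satisfies
\[
\xi_t=-\varepsilon\,\E\Big[\int_t^T\tanh(k_s)\,w_{xx}(s,X_s)\,ds\,\Big|\,\cF_t\Big].
\]
Put $\rho(t)=\|\sup_{s\geqslant t}|\xi_s|\|_{L^\infty(\Omega)}$. Since $X$ is continuous,
$\xi$ and $Y$ have the same jumps. So $|k_s|\leqslant2\lambda\rho(t)$ for almost every $s>t$.
If $\rho(t_1)=0$, the Cauchy--Schwarz inequality therefore gives
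$\rho(t)\leqslant C\sqrt{t_1-t}\,\rho(t)$ for $t<t_1$. Starting from $t_1=T$, finitely many
steps give $\rho(0)=0$. Thus $Y_0=w(0,x_0)\geqslant V^0(0,x_0)$.

{\it Proof of (ii).} Fix $t_0\in(0,T)$ so close to $T$ that
$\varepsilon\sup_xV^-_{xx}(t_0,x)>1$. Since $V^-$ is bounded,
$\inf_xV^-_{xx}(t_0,x)\leqslant0$. By continuity there is a nonempty open set
$O\subset(0,T)\times\R$ on which
\[
1<\varepsilon V^-_{xx}<\cosh^2\big(\lambda(T-t)\big).
\]
On $O$ the minimizer in \eqref{exHJB} is unique and satisfies
$\cosh^2k=\varepsilon V^-_{xx}$. It lies strictly between $0$ and $\lambda(V^+-V^-)$. For a
single atom, this means $0<\theta<1$.

Take an optimal system and condition on the absence of jumps in $[0,T]$. Under this
measure $X$ is still a continuous martingale with volatility bounded above and away from
zero. So $(t,X_t)$ spends a positive time in $O$ with positive probability. By the
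compensation formula, the first jump occurs in $O$ with positive probability under the
original measure. By \eqref{MP}, such a jump lands strictly between the two graphs. \qed

\end{document}
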